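\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,bm,cite,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vl}{\boldsymbol{\ell}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\AFL}{\mathbf{A}^{\mathrm{FL}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

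\begin{document}
\title{An Elementary Proof of the Equilibrium Characterization for
Electricity Markets with Spatially Flexible Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially flexible loads (FLs), such as electric vehicles and datacenters,
move in response to the locational marginal prices that they help to set.
Gu and Qin showed that, for a DC network and strictly convex costs on compact
convex sets, the equilibria of such a market are exactly the primal-dual
solutions of one convex program. This paper gives a short elementary proof of
their theorem, with costs understood to be lower semicontinuous. The proof
invokes no Karush--Kuhn--Tucker conditions, subgradients, separation theorem,
or strong duality theorem. It shows that dual optimality for economic dispatch
and dual optimality for the coupled program are decided by the same test.
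Convexity of the costs serves only to make best responses unique. The argument
therefore also covers several FL systems, as well as nonconvex participants
at any price where their best responses are unique. Small examples explain
the role of the assumptions.
\end{abstract}

\section{Introduction}
A driver can choose where to charge an electric vehicle, and a computing job
can be sent to one of several datacenters. Such \emph{spatially flexible
loads} (FLs) are drawn to buses with low locational marginal prices (LMPs),
and their arrival changes those prices. Gu and Qin~\cite{guqin} call a
consistent outcome of this feedback a \emph{generalized competitive
equilibrium} (GCE). Their main result, \cite[Thm.~1]{guqin}, identifies the
GCEs with the primal-dual solutions of a single convex program. Their
analysis of existence, uniqueness, and efficiency starts from it.

The theorem links two optimization problems. Economic dispatch holds the FLs
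fixed, while the coupled program lets them move. The known proof applies
convex duality theory to each problem and matches the resulting conditions.
We ask: \emph{Can the two problems be compared directly, without that theory?
Which property of the participants makes their prices agree?}

\subsection{Contributions and Paper Organization}
We recall the model (Section~\ref{sec:model}), state the results
(Section~\ref{sec:results}), and examine the assumptions on small systems
(Section~\ref{sec:examples}). Proofs appear in the appendices. The paper
provides:
\begin{enumerate}[label=\roman*),leftmargin=*]
\item A self-contained proof of both directions of \cite[Thm.~1]{guqin}, with
no differentiability assumption or constraint qualification. The only theorem
it invokes is that a lower semicontinuous function attains its minimum on a
nonempty compact set;
\item The same characterization, by the same proof, for several FL systems
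with compact sets and lower semicontinuous costs that need not be convex,
at any price where all best responses are unique.
\end{enumerate}

\subsection{Related Literature}
The description of network equilibria by optimization goes back to
Samuelson~\cite{samuelson} and Beckmann \textit{et al.}~\cite{beckmann}.
He \textit{et al.}~\cite{he} used it for coupled power and transportation
networks. The proof in~\cite{guqin} writes the Karush--Kuhn--Tucker (KKT)
system of the coupled program with subdifferentials and normal cones, converts
each inclusion into a minimization problem, and then uses duality for economic
dispatch. Mou and Qin~\cite[Lemma~2]{mouqin} later sketched a KKT proof for a
related quadratic model. Rewriting the proof in~\cite{guqin} with saddle points
would remove the subdifferentials. One would still need strong duality for two
programs, followed by uniqueness of the generators' responses, without which
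the theorem is false (Section~\ref{sec:ties}). In the proof given here,
uniqueness also replaces both appeals to strong duality.

The device we use is classical. Moving a maximin point along a segment and
exploiting a unique minimizer is a standard step in proofs of the minimax
theorem; see Karlin~\cite{karlin} and Ekeland and Temam~\cite[Ch.~VI]{et}.
Falk~\cite{falk} recovered the solution of a strictly convex program from a
maximizer of its dual. Ricceri~\cite{ricceri} proved minimax theorems in which
uniqueness of minimizers replaces convexity. Miehling and
Teneketzis~\cite{miehling} used unique responses to dual prices in a nonconvex
electricity market. Lemma~\ref{lem:test} is a one-price form of this principle,
which we prove from scratch but do not claim as new. Our contribution is to
apply it to two nested sets with the same minimizer, which reduces the
equilibrium theorem to a few lines.

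\section{Market Framework}\label{sec:model}
The model is that of~\cite{guqin}. The grid has $N$ buses, and all participants
take the LMP vector $\lam\in\R^N$ as given.

\subsection{Generators and Flexible Loads}
The generator at bus $i$ produces $g_i\in\cG_i\subset\R$ at cost $c_i(g_i)$.
Write $\cG:=\prod_i\cG_i$ and $C(\vg):=\sum_i c_i(g_i)$. The stationary load
$\vl\in\R^N$ is fixed. The FL system makes a finite-dimensional decision
$\vx\in\cX$, has preference function $\Phi(\vx)$, and consumes $\vs=\AFL\vx$
for a fixed matrix $\AFL$. Its load set is $\cS:=\AFL\cX$, and its value
function is
\[
J(\vs):=\min\{\Phi(\vx):\vx\in\cX,\ \AFL\vx=\vs\}.
\]

\begin{assumption}[Costs and Feasible Sets]\label{ass}
The sets $\cG_i$ and $\cX$ are nonempty, compact, and convex. The real-valued
functions $c_i$ and $\Phi$ are strictly convex, and $c_i$ and $J$ are lower
semicontinuous (l.s.c.).
\end{assumption}

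\begin{remark}[Interpreting Lower Semicontinuity]
This regularity is implicit in~\cite{guqin}, whose appendix treats $J$ and $C$
as continuous. Some such convention is needed (Section~\ref{sec:boundary}).
If $\Phi$ is l.s.c., then so is $J$, because
$\{J\le a\}=\AFL\{\Phi\le a\}$ is compact for every $a$.
\end{remark}

A \emph{best response} to $\lam$ minimizes $c_i(g_i)-\lambda_i g_i$ over
$\cG_i$ for generator $i$, and $J(\vs)+\lam^\top\vs$ over $\cS$ for the FL
system. Best responses exist by compactness and are unique by strict
convexity. For the FL system, note that any best response is the image under
$\AFL$ of a minimizer of the strictly convex function
$\Phi(\vx)+\lam^\top\AFL\vx$. We denote the FL best response by $\sig(\lam)$.

\subsection{Economic Dispatch and Equilibrium}
The admissible injections form the nonempty compact polyhedron
\[
\cP:=\{\vp:\mathbf 1^\top\vp=0,\
-\mathbf f^{\max}\le\mathbf H\vp\le\mathbf f^{\max}\},
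\]
with shift factors $\mathbf H$ and line capacities $\mathbf f^{\max}$.
Given $\vs$, economic dispatch minimizes $C(\vg)$ over $\vg\in\cG$ and
$\vp\in\cP$ subject to $\vp=\vg-\vl-\vs$. Its dual problem is to maximize
\[
Q_{\vs}(\lam):=\min_{\vg\in\cG,\,\vp\in\cP}
\bigl\{C(\vg)+\lam^\top(\vp-\vg+\vl+\vs)\bigr\}
\]
over $\lam\in\R^N$. The next definition combines Definitions~1 and~2
of~\cite{guqin}.

\begin{definition}[GCE]\label{def:gce}
We call $(\vg,\vs,\lam)$ a GCE when:
\begin{enumerate}[label=\roman*),leftmargin=*]
\item each $g_i$ is a best response to $\lam$;
\item $\vg-\vl-\vs\in\cP$;
\item $\lam$ maximizes $Q_{\vs}$;
\item $\vs=\sig(\lam)$.
\end{enumerate}
\end{definition}
Conditions i)--iii) describe a classical competitive equilibrium for the load
$\vs$. Condition iv) closes the feedback loop.

\section{General Results}\label{sec:results}
Section~\ref{sec:single} treats one FL system under Assumption~\ref{ass}.
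Section~\ref{sec:multi} records what the same proof gives beyond that setting.

\subsection{Grid Coupled with One FL System}\label{sec:single}
The coupled program is
\begin{equation}\label{prob}\tag{$\mathrm P_{\mathrm{GCE}}$}
\begin{aligned}
\min_{\vs\in\cS,\,\vg\in\cG,\,\vp\in\cP}\quad & J(\vs)+C(\vg)\\
\mathrm{s.t.}\qquad & \lam:\ \vp=\vg-\vl-\vs,
\end{aligned}
\end{equation}
and its dual function is
$D(\lam):=\min_{\vs\in\cS}\{J(\vs)+Q_{\vs}(\lam)\}$.
A triple $(\vg,\vs,\lam)$ is \emph{primal-dual optimal} if
$(\vs,\vg,\vg-\vl-\vs)$ solves \eqref{prob} and $\lam$ maximizes $D$.

\begin{theorem}[{Characterization of GCE, \cite[Thm.~1]{guqin}}]\label{thm:main}
Under Assumption~\ref{ass}, the GCEs are exactly the primal-dual optimal
triples of \eqref{prob}. Every such triple satisfies $J(\vs)+C(\vg)=D(\lam)$.
\end{theorem}

Equality of the primal and dual values is a conclusion here. The theorem
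therefore also holds if that equality is made part of the meaning of
``primal-dual optimal,'' as it is in a KKT system.

To compare the two problems, write $\vy=(\vs,\vg)\in\cY:=\cS\times\cG$, with
cost $V(\vy):=J(\vs)+C(\vg)$ and injection $\vp(\vy):=\vg-\vl-\vs$.
Minimizing the Lagrangian over $\vp$ leaves
\begin{equation}\label{eq:L}
L(\vy,\lam):=V(\vy)+\min_{\vp\in\cP}\lam^\top\bigl(\vp-\vp(\vy)\bigr).
\end{equation}
This function is l.s.c.\ in $\vy$ and, as a minimum of affine functions,
concave in $\lam$. Up to a term independent of $\vy$, it is the sum of the
participants' objectives. Its unique minimizer over $\cY$ is therefore the
vector of best responses to $\lam$, which we denote by $\vy_{\lam}$.

For nonempty compact $\cK\subseteq\cY$, put
$D_{\cK}(\lam):=\min_{\vy\in\cK}L(\vy,\lam)$. Both dual problems have this form:
\begin{equation}\label{eq:duals}
D_{\cY}=D,\qquad D_{\{\vs\}\times\cG}=J(\vs)+Q_{\vs}.
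\end{equation}

\begin{lemma}[A Common Test for Optimal Prices]\label{lem:test}
Let $\cK\subseteq\cY$ be compact, and let $\vy$ be the unique minimizer of
$L(\cdot,\lam)$ on $\cK$. Then $\lam$ maximizes $D_{\cK}$ if and only if
$\lam$ maximizes $L(\vy,\cdot)$.
\end{lemma}

The second condition does not mention $\cK$. Freezing the FLs at their best
response shrinks $\cK$ but keeps the minimizer $\vy_{\lam}$, so it does not
change whether $\lam$ is dual optimal. This is why
Theorem~\ref{thm:main} holds. The proof, in Appendix~\ref{app:main}, also shows
that condition ii) of Definition~\ref{def:gce} follows from the other three.
It has the following consequences.

\begin{corollary}[Equilibrium Prices and Quantities]\label{cor}
Under Assumption~\ref{ass}, the GCE prices are exactly the maximizers of $D$,
and all GCEs have the same $(\vs,\vg)$. A GCE exists if, for some $\delta>0$,
\eqref{prob} is feasible whenever a single entry of $\vl$ is raised or lowered
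by $\delta$.
\end{corollary}

\subsection{Generalization to Multiple and Nonconvex FL Systems}\label{sec:multi}
Let $W$ FL systems have loads $\vs_w\in\cS_w\subset\R^N$ and value functions
$J_w$. In Definition~\ref{def:gce} and in \eqref{prob}, the load on the grid
becomes $\sum_w\vs_w$ and the FL cost becomes $\sum_wJ_w(\vs_w)$.
Condition iv) now requires each $\vs_w$ to minimize
$J_w(\vs_w)+\lam^\top\vs_w$ over $\cS_w$.

\begin{theorem}[GCE under Unique Best Responses]\label{thm:multi}
Let all $\cG_i$ and $\cS_w$ be nonempty and compact, and let all $c_i$ and $J_w$
be real-valued and l.s.c. Suppose that every generator and every FL system has
a unique best response to a given price $\lam$. Then $(\vg,(\vs_w)_w,\lam)$ is
a GCE if and only if it is primal-dual optimal for \eqref{prob}.
\end{theorem}

If each system satisfies Assumption~\ref{ass}, the hypothesis holds at every
price, and we recover \cite[Thm.~2-i)]{guqin}. Theorem~\ref{thm:multi} also
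applies to finite load sets, such as those of indivisible computing jobs,
at prices where there is no tie. It does not assert that an equilibrium exists
in that case.

\section{Illustrative Examples}\label{sec:examples}
\subsection{Ties in the Generators' Responses}\label{sec:ties}
Join two buses by a line of capacity $1$. Take $\cG_1=\cG_2=[0,3]$,
$C(\vg)=g_1+2g_2$, $\vl=(1,2)$, $\cS=\{\mathbf 0\}$, and $J=0$.
At $\lam=(1,2)$ we have $Q_{\mathbf 0}(\lam)=4$. This is the cost of the
feasible dispatch $(2,1)$, so $\lam$ is dual optimal. Both generators are
indifferent among all their outputs. Hence the feasible dispatch $\vg=(1,2)$
also satisfies Definition~\ref{def:gce}, although it costs $5$.
Theorem~\ref{thm:main} thus fails for costs that are merely convex, and
convex duality alone cannot prove it.

\subsection{Costs at the Boundary}\label{sec:boundary}
Take one bus, so that $\cP=\{0\}$, with $\ell=1$, $\cG=\cS=\cX=[0,1]$,
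$\AFL=1$, and $C(g)=g^2$. The only feasible pair is $(s,g)=(0,1)$.

First let $\Phi(s)=J(s)=-\sqrt s$. Assumption~\ref{ass} holds, but
$\sigma(\lambda)>0$ for every $\lambda$, so there is no GCE. Both sets in
Theorem~\ref{thm:main} are empty. Thus feasibility alone does not produce a
multiplier, and the existence statement in \cite[Cor.~1]{guqin} needs a further
hypothesis, such as the one in Corollary~\ref{cor}.

Next let $\Phi(s)=J(s)=s^2$ for $s>0$, with value $1$ at $s=0$. This function
is strictly convex but not l.s.c. With an infimum in the definition of $D$,
we have $D(\mu)\le1=D(2)$ for all $\mu$. Hence $(g,s,\lambda)=(1,0,2)$ is
primal-dual optimal, yet $s=0$ is not a best response. Lower semicontinuity
therefore cannot simply be omitted.

\section{Conclusion}
Under the assumptions above, the characterization of Gu and Qin follows from
compactness and uniqueness of best responses. A price is dual optimal exactly
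when it maximizes $L$ at the responses it induces, whether the FLs are frozen
at their response or free to move. Since uniqueness is used at one price only,
the proof extends to nonconvex participants at prices without ties.

\appendices
\section{Proofs of Lemma~\ref{lem:test} and Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $v:=L(\vy,\lam)=D_{\cK}(\lam)$. If $\lam$ maximizes $L(\vy,\cdot)$, then
$D_{\cK}(\vmu)\le L(\vy,\vmu)\le v$ for all $\vmu$.

Suppose instead that $L(\vy,\vmu)>v$ for some $\vmu$. The set
$\cB:=\{\vz\in\cK:L(\vz,\vmu)\le v\}$ is compact and omits the unique minimizer
$\vy$. Hence $L(\cdot,\lam)\ge v+\varepsilon$ on $\cB$ for some
$\varepsilon>0$. Since $L(\cdot,\vmu)$ is bounded below on $\cK$, a small enough
$t\in(0,1)$ gives
\[
(1-t)L(\vz,\lam)+tL(\vz,\vmu)>v
\]
for all $\vz\in\cB$. The same inequality holds on $\cK\setminus\cB$, where
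$L(\vz,\lam)\ge v$ and $L(\vz,\vmu)>v$. By concavity,
$L(\vz,(1-t)\lam+t\vmu)>v$ for all $\vz\in\cK$. The minimum over $\cK$ is
attained, so $D_{\cK}((1-t)\lam+t\vmu)>D_{\cK}(\lam)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\vy\in\cY$ we have
\begin{equation}\label{eq:U}
U(\vy):=\sup_{\vmu\in\R^N}L(\vy,\vmu)=
\begin{cases}V(\vy),&\vp(\vy)\in\cP,\\ +\infty,&\vp(\vy)\notin\cP.\end{cases}
\end{equation}
In the first case, the minimum in \eqref{eq:L} is nonpositive and vanishes at
the zero price. In the second, $\vp(\vy)$ violates one of the inequalities
$\mathbf a^\top\vp\ge b$ that define $\cP$, and we take $\vmu=k\mathbf a$ with
$k\to\infty$.

Fix $\lam$. Apply Lemma~\ref{lem:test} to $\{\sig(\lam)\}\times\cG$ and to
$\cY$. On both sets the unique minimizer is $\vy_{\lam}$, so by
\eqref{eq:duals} the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $\lam$ maximizes $Q_{\vs}$ for the fixed load $\vs=\sig(\lam)$;
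\item $U(\vy_{\lam})=L(\vy_{\lam},\lam)$;
\item $\lam$ maximizes $D$.
\end{enumerate}
A GCE with price $\lam$ requires a), and a primal-dual optimal triple with
price $\lam$ requires c). We may therefore assume all three. Then
$U(\vy_{\lam})$ is finite, and every other $\vy\in\cY$ satisfies
\[
U(\vy)\ge L(\vy,\lam)>L(\vy_{\lam},\lam)=U(\vy_{\lam}).
\]
By \eqref{eq:U}, $\vy_{\lam}$ is feasible and is the unique solution of
\eqref{prob}, with value $L(\vy_{\lam},\lam)=D(\lam)$. So for a triple
$(\vg,\vs,\lam)$, being a GCE and being primal-dual optimal are both equivalent
to $(\vs,\vg)=\vy_{\lam}$.
\end{proof}

\section{Remaining Proofs in Section~\ref{sec:results}}
\begin{proof}[Proof of Corollary~\ref{cor}]
The preceding proof shows that a GCE with price $\lam$ exists exactly when c)
holds, and that its quantities are the unique solution of \eqref{prob}.
Under the last hypothesis, for each $i$ and each sign there is a $\vy\in\cY$
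with $\vp(\vy)\pm\delta\mathbf e_i\in\cP$, where $\mathbf e_i$ is the $i$th unit
vector. By \eqref{eq:L}, $D(\vmu)\le V(\vy)\pm\delta\mu_i$ for all $\vmu$.
These $2N$ bounds give $D(\vmu)\le\kappa-\delta\|\vmu\|_\infty$ for a constant
$\kappa$. As a minimum of continuous functions, $D$ is upper semicontinuous,
so it attains its maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $\vy=((\vs_w)_w,\vg)$ range over $\cY=\prod_w\cS_w\times\cG$. Define $L$ by
\eqref{eq:L} with $V(\vy)=\sum_wJ_w(\vs_w)+C(\vg)$ and
$\vp(\vy)=\vg-\vl-\sum_w\vs_w$. Then $\cY$ is compact, $L$ is l.s.c.\ in $\vy$
and concave in the price, and $L(\cdot,\lam)$ has a unique minimizer at the
given $\lam$. Fixing all the $\vs_w$ gives the dispatch dual function up to a
constant, as in \eqref{eq:duals}. Appendix~\ref{app:main} uses no other
property of the participants, so it applies unchanged.
\end{proof}
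\end{document}
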